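# Characterising the Sample Complexity of Model-Free Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free opponent shaping (M-FOS) learns to steer other learning agents without knowing their update rule. Fung et al. bounded its sample complexity by an exponential in the number of opponent parameters when these are observed (Case I), and in the number of opponent updates when only trajectories are observed (Case II). We determine when an exponential cost is necessary, for unknown rules that take small steps and have bounded total sensitivity to their data. Fix the accuracy $\varepsilon$, the sensitivity and the inner horizon. In Case I, every Lipschitz rule without weight decay can be shaped with a number of meta-episodes that is linear in the number of states and independent of the numbers of parameters and updates. In Case II there is an exact threshold. If the $j$-th derivatives of the rule are bounded by a regular sequence $M_j$, then the sample complexity is polynomial at every accuracy if and only if $\sum_j M_{j-1}/M_j=\infty$. This is the Denjoy–Carleman condition for quasi-analyticity. Upper and lower bounds express the degree of the polynomial through the Bang degree of the sequence. For analytic rules, which include softmax policy gradient with any number of parameters, the degree is $\Theta(\log(1/\varepsilon))$. When the series converges, exponentially many samples are needed against an infinitely differentiable opponent with one parameter.

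## 1 Introduction

An agent that plays a general-sum game against a learner also helps to choose that learner's training data. *Opponent shaping* (OS) methods use this influence deliberately. The earliest ones differentiate through a known update rule [3].

Model-free Opponent Shaping (M-FOS) [2] does not need the rule. It treats a whole training run of the opponents as one episode of a *meta-game* and learns a meta-policy by trial and error. In *Case I* the shaper sees the opponents' parameters. In *Case II*, which is meant for neural-network opponents, it sees only trajectories.

Fung et al. [1] gave the first sample complexity bounds for this framework. They assume a Lipschitz meta-game, cover the parameter space with a grid, and run $R_\text{MAX}$. Their Case I bound is exponential in the number of parameters. Their Case II bound is exponential in the number $T$ of opponent updates. They prove no lower bound, so their work leaves open whether this cost belongs to their algorithm or to model-free shaping itself.

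We answer this question for opponents that learn in small steps. The update rule is an unknown function on a space of any dimension. We assume bounds on its derivatives, and a bound $\Gamma$ on how far the data can move the parameters during a training run.

The Case II algorithm evaluates a candidate meta-policy without playing it. Suppose the candidate is followed in a random fraction $\lambda$ of the episodes, with uniform play in the rest. The derivatives of the return at $\lambda=0$ can be estimated from uniform play alone, for all candidates at once. We show that the return, as a function of $\lambda$, is as smooth as the update rule, with constants free of $T$ and of the dimension. In a quasi-analytic class, finitely many derivatives at $\lambda=0$ then determine the value at $\lambda=1$ to accuracy $\varepsilon$. In any other class, an opponent can remain almost silent until it has been taught the right lesson many times.

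Write $S$, $A$ and $H$ for the number of states, the number of shaper actions and the inner horizon. We make three contributions.

1. **Case I.** For Lipschitz rules, $S\cdot A^{O(H\Gamma^4/\varepsilon^3)}$ meta-episodes suffice (Theorem 4.10).
2. **Case II.** For quasi-analytic rules, $O(S(8TA^H)^k)$ meta-episodes of uniform play suffice. The exponent $k$ is a Bang degree, and depends only on the smoothness class, $\Gamma$ and $\varepsilon$ (Theorem 4.11).
3. **Necessity.** For every smoothness class we prove a Case II lower bound whose exponent is again a Bang degree (Theorem 5.2). Quasi-analyticity is therefore necessary and sufficient for polynomial sample complexity (Theorem 6.1). For Lipschitz rules, Case II is exponentially harder than Case I.

## 2 Related Work

**Opponent Shaping:** LOLA [3] shapes one anticipated update, and DiCE [5] estimates the required higher derivatives by likelihood ratios. M-FOS [2] and Shaper [4] learn long-horizon shaping empirically. The closest work is Fung et al. [1]. They assume a Lipschitz transition density and count suboptimal steps. We assume small steps and no density, and count meta-episodes until a good meta-policy is found. Neither set of assumptions contains the other.

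**Learning to Steer Learners:** Arslantas et al. [6] plan against a known Q-learner. Huang et al. [7] and Ahmadi et al. [9] allow an unknown opponent from a given finite family. Zhang et al. [8] steer ascent and mirror-ascent learners with unknown payoffs to a Stackelberg outcome. Learning against general history-dependent opponents is exponentially hard [12], and work on policy regret restricts the opponent's memory and responses [10, 11]. Our classes are nonparametric, and the opponent may remember its whole training run.

**Extrapolation and Smooth Functions:** Taylor expansion of a policy's value appears in [13, 14]. Extrapolation in the treated fraction appears in causal inference [15], and continuation from a few Taylor coefficients is the basis of Barvinok's method [16]. Smoothness is also known to govern the recovery of ridge functions [21], with extrapolation used for analytic profiles [22]. Our hard opponent is a ridge function of its data.

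Several of our tools are classical. Step 1 is a mean-field argument as in [23]. Step 3 uses Cauchy's majorants and parallels Komatsu's theorem for ordinary differential equations [20]. Step 5 is Bang's argument [17, 18] written as an algorithm. Lemma 5.1 starts from the convolution construction in [19, §1.3]. To our knowledge, the bounds for shaping and the quasi-analytic threshold for sample complexity are new.

## 3 Background

### 3.1 Stochastic Game

The *inner game* is a finite stochastic game with $S$ states and $H$ steps per episode. The shaper has $A\ge2$ actions and faces any number of opponents. Its total reward in an episode lies in $[0,1]$.

Let $\Phi$ be the set of its $A^{SH}$ deterministic, step-dependent Markov policies. An *inner policy* is a mixture $x\in\Delta(\Phi)$. Mixtures include all stochastic Markov policies, and in particular uniformly random play, written $\mathrm{unif}$.

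### 3.2 Model-Free Opponent Shaping

A *meta-episode* consists of inner episodes $t=0,\dots,T-1$. The opponents' joint parameter vector $\theta_t\in\mathbb R^d$ determines their policies in episode $t$. It starts at the same unknown $\theta_0$ in every meta-episode and follows

$$\theta_{t+1}=\beta\theta_t+\eta\,g(\theta_t,\omega_t).$$

Here $\eta>0$ is the step size and $\beta\in[0,1]$ allows for weight decay. The variable $\omega_t$ is the data that the opponents extract from the episode. It takes finitely many values and may involve private rewards and randomness. The shaper affects the opponents only through the actions it takes.

Given $\theta$ and an inner policy $x$, let $p(\cdot\mid\theta,x)$ be the law of $\omega$ and $r(\theta,x)$ the shaper's expected episode reward. Both are linear in $x$.

A *meta-policy* chooses $x_t$ from past observations.

- In **Case II** these are the states, the joint actions and the shaper's rewards.
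- In **Case I** they also include $\theta_0,\dots,\theta_t$.

The *meta-return* $G\in[0,1]$ is the average of the $T$ episode rewards, and $J(\pi)=\mathbb E_\pi G$. In both cases the benchmark is $J^*$, the supremum of $J$ over Case I meta-policies.

A meta-learner has *sample complexity* $N$ if, after at most $N$ meta-episodes, it outputs with probability at least $1-\delta$ a meta-policy of its own case with $J\ge J^*-\varepsilon$. Throughout, $\varepsilon,\delta\in(0,1)$. The meta-learner knows $S,A,H,T,\eta,\beta$ and the constants in Section 4.1. It does not know the game, $\theta_0$, $g$, $p$ or $r$.

### 3.3 Smoothness Classes

**Definition 3.1.** A positive sequence $M_j=j!\,m_j$ is *regular* if $m_0=m_1=1$ and $m_{j+1}/m_j$ is nondecreasing. It is *quasi-analytic* if $\sum_{j\ge1}M_{j-1}/M_j=\infty$.

The sequence $j!$ describes analytic functions and is quasi-analytic. The sequence $(j!)^2$ is not. The name comes from the Denjoy–Carleman theorem: the series diverges exactly when functions with $|f^{(j)}|\le M_j$ are determined by their Taylor series at a point [19].

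**Definition 3.2** (Bang degree, after [17, 18]). For $\varepsilon\in(0,1]$ and $L>0$, put $\ell=\lfloor\ln(1/\varepsilon)\rfloor$ and

$$K(\varepsilon,L)=\sup\Big\{k\ge\ell:\ \sum_{j=\ell+1}^{k}\frac{M_{j-1}}{M_j}\le L\Big\}.$$

This is finite for all $\varepsilon$ and $L$ exactly when $M$ is quasi-analytic. For $M_j=j!$, comparison with an integral gives

$$\lfloor\ell e^{L}\rfloor\le K(\varepsilon,L)\le(\ell+1)e^{L}.\tag{1}$$

## 4 Sample Complexity Analysis for Unknown Learning Rules

The analysis has six steps. All proofs are in the appendix.

1. We show that a fixed sequence of inner policies is nearly optimal.
2. For Case I, we show that few inner policies have distinguishable effects on the opponents.
3. For Case II, we bound all derivatives of the return along a path from uniform play to any candidate.
4. We estimate the first few of these derivatives from uniform play.
5. We continue the estimates to the other end of the path.
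6. We combine these bounds for each case.

### 4.1 Assumptions

Let $\Theta_t$ be the closed Euclidean ball with centre $\beta^t\theta_0$ and radius $\eta\sum_{u<t}\beta^u$. The bounds below are required on $\Theta_0,\dots,\Theta_T$, for every $\omega$ and every inner policy. The derivatives must exist and be continuous on a neighbourhood of these balls.

Derivatives are taken in $\theta$ and measured in the multilinear operator norm, with the $\ell_1$ norm on the values of $p$. For a constant $\kappa\in[0,1]$, consider the condition

$$\|D^jr\|\le M_j,\qquad\|D^jg\|\le\kappa M_j,\qquad\|D^jp\|\le\kappa M_j.\tag{2}$$

**Assumption 4.1** (Lipschitz rule). $\|g\|\le1$, and (2) holds for $j=1$, where $M_1=1$.

**Assumption 4.2** (Bounded sensitivity). With $q=\beta+3\kappa\eta$, a constant $\Gamma\ge1$ satisfies $\eta\sum_{t<T}q^t\le\Gamma$.

**Assumption 4.3** ($M$-smooth rule). The sequence $M$ is regular, and (2) holds for all $j\ge1$.

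One episode's data displaces $\theta$ by at most $\eta$, and the mean dynamics magnify a displacement by at most $q$ per step. So $\Gamma$ bounds the accumulated effect. One can always take $\Gamma=\max(1,\eta Te^{3\kappa\eta T})$. If $\beta\le1-4\eta$, one can take $\Gamma=1$ for every $T$.

Assumptions 4.1 and 4.2 are in force throughout. Assumption 4.3 is used only in Case II. A standard learner satisfies it with constants free of the dimension.

**Proposition 4.4.** Suppose one opponent plays $\nu(b\mid s)\propto\exp\langle\vartheta,f(s,b)\rangle$, with features of any dimension and norm at most $1$. Suppose it runs REINFORCE with step size $\eta_0$, and its episode return is a function of the trajectory with values in $[0,1]$. In the coordinates $\theta=8H\vartheta$, Assumptions 4.1 and 4.3 hold with $M_j=j!$, $\kappa=\beta=1$ and $\eta=16H^2\eta_0$.

More generally, suppose $\|g\|\le1$ and $g,p,r$ are real-analytic, as for policy gradient with a tanh network. By compactness, (2) holds with $M_j=j!$ after rescaling $\theta$. The scale factor multiplies $\eta$, and so enters $\Gamma$.

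### 4.2 Step 1: From Meta-Policies to Schedules

A *schedule* is a fixed sequence $\mathbf x=(x_0,\dots,x_{T-1})$ of inner policies. It is *pure* if it lies in $\Phi^T$. Let $F(\theta,x)=\sum_\omega p(\omega\mid\theta,x)g(\theta,\omega)$. Define the *mean path* of a schedule and its value by

$$\bar\theta_0=\theta_0,\qquad\bar\theta_{t+1}=\beta\bar\theta_t+\eta F(\bar\theta_t,x_t),\qquad\bar J(\mathbf x)=\frac1T\sum_tr(\bar\theta_t,x_t).$$

**Lemma 4.5.** Let $\sigma=2\Gamma\sqrt\eta$. Let $\mathbf x$ be the random sequence chosen by any meta-policy $\pi$. Then $\mathbb E\|\theta_t-\bar\theta_t\|\le\sigma$ and $|J(\pi)-\mathbb E\bar J(\mathbf x)|\le\sigma$. Consequently,

$$J^*\le\max_{\boldsymbol\phi\in\Phi^T}\bar J(\boldsymbol\phi)+\sigma\le\max_{\boldsymbol\phi\in\Phi^T}J(\boldsymbol\phi)+2\sigma.$$

### 4.3 Step 2: A Dimension-Free Net

Instead of covering the parameter space, we cover the effects that the shaper can have on it.

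**Lemma 4.6.** Let $\theta$ be any random point of $\Theta_t$, and put $v(x)=\mathbb E\,(F(\theta,x),r(\theta,x))\in\mathbb R^{d+1}$. Every $\alpha$-separated subset of $\{v(x):x\in\Delta(\Phi)\}$ has at most $A^{CH/\alpha^2}$ points, where $C\ge1$ is an absolute constant.

### 4.4 Step 3: Smoothness of the Response Curve

For a pure schedule $\boldsymbol\phi$, let $J_{\boldsymbol\phi}(\lambda)$ be the expected meta-return of the schedule $x_t=(1-\lambda)\,\mathrm{unif}+\lambda\phi_t$. We call it the *response curve*. Its value at $1$ is $J(\boldsymbol\phi)$.

**Lemma 4.7.** Under Assumption 4.3, for all $j\ge0$ and $\lambda\in[0,1]$,

$$|J_{\boldsymbol\phi}^{(j)}(\lambda)|\le2(24\Gamma)^jM_j.$$

This is a bound for the exact stochastic system. A bound for the mean path would not suffice, because two curves can be close while their derivatives are far apart.

### 4.5 Step 4: The Empirical Taylor Coefficients

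Under uniform play, let $W_t(\phi)=A^H$ if all the shaper's actions in episode $t$ agree with $\phi$, and $W_t(\phi)=0$ otherwise. Let $e_j$ be the $j$-th elementary symmetric polynomial, and set

$$Z_j(\boldsymbol\phi)=G\cdot e_j\big(W_0(\phi_0)-1,\dots,W_{T-1}(\phi_{T-1})-1\big).$$

**Lemma 4.8.** $\mathbb EZ_j(\boldsymbol\phi)=J_{\boldsymbol\phi}^{(j)}(0)/j!$ and $\mathbb EZ_j(\boldsymbol\phi)^2\le(TA^H)^j$.

### 4.6 Step 5: Continuing the Estimates

Fix integers $k>\ell\ge1$, a real $R\ge1$, and numbers $\hat c_0,\dots,\hat c_{k-1}$. Start from $\lambda_k=0$ and $P_k(\lambda)=\sum_{j<k}\hat c_j\lambda^j$. For $i=k,k-1,\dots,\ell+1$, set

$$\lambda_{i-1}=\min\Big(1,\ \lambda_i+\frac{M_{i-1}}{eRM_i}\Big),$$

and let $P_{i-1}$ be the Taylor polynomial of $P_i$ at $\lambda_{i-1}$ of degree $i-2$. Each round gives up one degree to advance a short distance. We call $P_\ell(1)$ the *continuation* of $\hat c$.

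**Lemma 4.9.** Suppose that:

- $|f^{(j)}|\le2R^jM_j$ on $[0,1]$ for all $j\le k$;
- $|\hat c_j-f^{(j)}(0)/j!|\le e^{-k}$ for all $j<k$;
- $\sum_{i=\ell+1}^kM_{i-1}/M_i\ge eR$.

Then $|P_\ell(1)-f(1)|\le2e^{-\ell}$.

### 4.7 Step 6: Combining the Bounds

#### Case I

> **Algorithm 1.** Set $\alpha=\varepsilon/(32\Gamma)$. Split the meta-episode into blocks of $\lfloor\alpha/\eta\rfloor$ episodes, the last possibly shorter. Grow a tree whose nodes at depth $i$ assign one inner policy to each of the first $i$ blocks.
>
> 1. At an internal node, repeatedly play its schedule, followed by one uniform episode at the next time $t$.
> 2. For each $\phi\in\Phi$, let $\hat v(\phi)$ be the sample mean of $W_t(\phi)\cdot\big((\theta_{t+1}-\theta_t)/\eta,\ \text{reward in episode }t\big)$. Extend $\hat v$ linearly to mixtures.
> 3. Choose a maximal set of mixtures whose $\hat v$-values are more than $3\alpha$ apart. These are the node's children.
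> 4. Estimate each leaf's return by playing it, and output the best leaf.

**Theorem 4.10.** Suppose Assumptions 4.1 and 4.2 hold, $\beta=1$ and $\eta\le(\varepsilon/(64\Gamma^2))^2$. With the sample sizes given in Appendix G, Algorithm 1 has Case I sample complexity

$$A^{O(H\Gamma^4/\varepsilon^3)}\,\big(S+\ln(1/\delta)\big).$$

#### Case II

> **Algorithm 2.** Set $R=24\Gamma$, $\ell=\lfloor\ln(22/\varepsilon)\rfloor$ and $k=K(\varepsilon/22,\,66\Gamma)+1$.
>
> 1. Play uniformly at random for $N$ meta-episodes.
> 2. For each pure schedule $\boldsymbol\phi$ and each $j<k$, estimate $\mathbb EZ_j(\boldsymbol\phi)$ by a median of means.
> 3. Output the schedule whose estimates have the largest continuation.

**Theorem 4.11.** Suppose Assumptions 4.1–4.3 hold and $k<\infty$. With

$$N=O\Big((8TA^H)^k\,\big(S+\ln(1/\delta)\big)\Big),$$

the output of Algorithm 2 satisfies $J\ge J^*-\varepsilon/2-4\Gamma\sqrt\eta$ with probability at least $1-\delta$. In particular, if $\eta\le(\varepsilon/(8\Gamma))^2$, it has Case II sample complexity $N$.

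The implied constants in both theorems are absolute.

## 5 The Lower Bound

### 5.1 The Hidden Pennies Environment

Take $H=1$. The state $s$ is uniform on $\{1,\dots,S\}$, and the shaper plays $a\in\{-1,1\}$. A single opponent holds a secret $w\in\{-1,1\}^S$ and has one parameter, with

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\frac\Gamma T\,w(s_t)\,a_t.$$

The opponent plays $b=1$ with probability $\psi(\theta_t)$ and $b=0$ otherwise. The shaper's reward is $b$.

Here $\beta=1$, $\eta=\Gamma/T$ and $g=\omega=w(s)a$. Neither $g$ nor $p$ depends on $\theta$, so we may take $\kappa=0$. Assumptions 4.1–4.3 hold whenever $|\psi^{(j)}|\le M_j$ on $[-\Gamma,\Gamma]$ for all $j\ge1$. We choose $\psi$ to be very flat near zero.

**Lemma 5.1.** Let $M$ be regular, $\Gamma\ge48$ and $\varepsilon\le1/16$. Let $n$ be an integer with $1\le n\le K(16\varepsilon,\Gamma/48)$. There is a polynomial $\psi$ such that, on $[-\Gamma,\Gamma]$:

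1. $|\psi^{(j)}|\le M_j$ for all $j\ge1$;
2. $0\le\psi(\theta)\le16\varepsilon\min\{1,(4|\theta|/\Gamma)^{n/2}\}$;
3. $\psi(\theta)\ge8\varepsilon$ for $\theta\ge\Gamma/\sqrt2$.

### 5.2 The Bound for Case II

**Theorem 5.2.** Take $M,\Gamma,\varepsilon,n,\psi$ as in Lemma 5.1, and let $S\ge T\ge24$. Suppose a Case II meta-learner succeeds with probability at least $1/2$ for every secret $w$. Then its sample complexity satisfies

$$N\ \ge\ \frac1{64T}\Big(\frac T{6n}\Big)^{n/4}-1.$$

The meta-learner may be fully adaptive and may know everything except $w$. The proof compares it with a single fixed inner policy, so it does not rely on the strength of the benchmark $J^*$.

## 6 Results and Discussion

**Theorem 6.1** (Dichotomy). For a regular sequence $M$, the following are equivalent.

1. $M$ is quasi-analytic.
2. For every $\varepsilon$ and $\Gamma$, opponents satisfying Assumptions 4.1–4.3 with $\eta\le(\varepsilon/(8\Gamma))^2$ can be shaped in Case II with sample complexity polynomial in $T$, $S$, $A^H$ and $\ln(1/\delta)$.

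If they fail, then for every $\Gamma\ge48$ there is an $\varepsilon>0$ for which $e^{\Omega(T)}$ meta-episodes are needed, with $S=T$, $A=2$ and $H=d=1$.

**The scaling law.** Fix $A=2$, $H=1$, $\delta=1/2$, $\Gamma\ge48$ and $\varepsilon\le1/16$. Let $S=T\to\infty$ with $\beta=1$ and $\eta=\Gamma/T$. By Theorems 4.11 and 5.2, the optimal Case II sample complexity $N_T$ satisfies

$$\frac14K\Big(16\varepsilon,\frac\Gamma{48}\Big)-1\ \le\ \liminf\frac{\ln(1+N_T)}{\ln T}\ \le\ \limsup\frac{\ln(1+N_T)}{\ln T}\ \le\ K\Big(\frac\varepsilon{22},66\Gamma\Big)+2.$$

With (1) and Theorem 4.10, this gives the following rates for small fixed $\varepsilon$.

| Learning rule | Case I | Case II |
|---|---|---|
| Lipschitz | $O(S)$ | $2^{\Theta(T)}$ |
| Smooth, not quasi-analytic | $O(S)$ | $2^{\Theta(T)}$ |
| Analytic | $O(S)$ | $T^{\Theta_\Gamma(\log(1/\varepsilon))}$ |

The upper bound $2^{O(T)}$ comes from Lemma 4.5 and the estimator $G\prod_tW_t(\phi_t)$, whose second moment is at most $A^{HT}$. In the last row, the coefficient of $\log(1/\varepsilon)$ lies between constant multiples of $e^{\Gamma/48}$ and $e^{66\Gamma}$. Exponential dependence of the degree on $\Gamma$ is therefore unavoidable.

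In this model, the two exponentials of Fung et al. have different causes. The dependence on the number of parameters disappears once the grid is replaced by a better net. The dependence on $T$ in Case II cannot be removed under a Lipschitz assumption, or under bounds on any finite number of derivatives.

**Limitations.**

- The upper bounds are statistical. Algorithm 2 searches over exponentially many schedules, and the constants are far from practical.
- The upper bounds are exponential in the inner horizon $H$.
- The numbers of parameters and opponents do not appear, but they can affect $\Gamma$. For example, a tabular learner with time to learn separately in every state has a $\Gamma$ that grows with $S$.
- The initial parameter is fixed. We do not treat meta-policies that must infer a randomly drawn opponent.
- Discontinuous rules, such as greedy Q-learning, fall outside our assumptions.

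## 7 Conclusion

We studied the cost of shaping an opponent whose learning rule is unknown, for small steps and bounded sensitivity. When the parameters are visible, Lipschitz continuity gives a bound free of the dimension and the meta-horizon. When only trajectories are visible, the cost is polynomial at every fixed accuracy exactly for quasi-analytic classes, and the Bang degree controls the exponent from both sides. Random initialisation and meta-self-play are natural next questions.

## References

[1] K. Fung, Q. Zhang, C. Lu, J. Wan, T. Willi, J. Foerster. Analysing the sample complexity of opponent shaping. AAMAS 2024.

[2] C. Lu, T. Willi, C. Schroeder de Witt, J. Foerster. Model-free opponent shaping. ICML 2022.

[3] J. Foerster et al. Learning with opponent-learning awareness. AAMAS 2018.

[4] A. Khan et al. Scaling opponent shaping to high dimensional games. AAMAS 2024.

[5] J. Foerster et al. DiCE: The infinitely differentiable Monte Carlo estimator. ICML 2018.

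[6] Y. Arslantas, E. Yuceel, M. O. Sayin. Strategizing against Q-learners: A control-theoretical approach. arXiv:2403.08906.

[7] J. Huang, V. Thoma, Z. Shen, H. H. Nax, N. He. Learning to steer Markovian agents under model uncertainty. arXiv:2407.10207.

[8] Y. Zhang, Y.-A. Ma, E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770.

[9] S. Ahmadi, A. Blum, D. Chakarov, M. Dutz. On the power of deception in repeated games. arXiv:2607.23049.

[10] T. Nguyen-Tang, R. Arora. Learning in Markov games with adaptive adversaries: Policy regret, fundamental barriers, and efficient algorithms. arXiv:2411.00707.

[11] R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363.

[12] Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. arXiv:2203.06803.

[13] Y. Tang, M. Valko, R. Munos. Taylor expansion policy optimization. ICML 2020.

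[14] V. Farias, A. Li, T. Peng, A. Zheng. Markovian interference in experiments. NeurIPS 2022.

[15] M. Cortez, M. Eichhorn, C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. NeurIPS 2022.

[16] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[17] T. Bang. The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.*, 1953.

[18] F. Nazarov, M. Sodin, A. Volberg. Lower bounds for quasianalytic functions, I. *Math. Scand.*, 2004.

[19] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[20] H. Komatsu. Ultradifferentiability of solutions of ordinary differential equations. *Proc. Japan Acad.*, 1980.

[21] S. Mayer, T. Ullrich, J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.*, 2015.

[22] T. Zaitseva, Y. Malykhin, K. Ryutin. Recovery of regular ridge functions on the ball. *Constr. Approx.*, 2022.

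[23] N. Gast, B. Gaujal, J.-Y. Le Boudec. Mean field for Markov decision processes: From discrete to continuous optimization. *IEEE Trans. Automat. Control*, 2012.

[24] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[25] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 1938.

# Appendix

## A Assumptions: Proof of Proposition 4.4

Let $\omega$ be the trajectory and $Y(\omega)\in[0,1]$ the opponent's return. The REINFORCE update is $\theta\mapsto\theta+16H^2\eta_0\,g$, where

$$g=\frac{Y(\omega)}{2H}\sum_h\Big(f(s_h,b_h)-\sum_b\nu(b\mid s_h)f(s_h,b)\Big),\qquad\|g\|\le1.$$

Replace $\theta$ by $\theta+zv$, where $v$ is a real unit vector and $z$ is complex with $|z|\le1$. Each logit changes by at most $1/(8H)$ in modulus. The numerator and denominator of the softmax are therefore multiplied by numbers within $e^{1/(8H)}-1\le1/(7H)$ of $1$.

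It follows that each $\nu(b\mid s)$ is multiplied by a number within $1/(3H)$ of $1$. Each trajectory probability is multiplied by a number within $e^{1/3}-1<1$ of $1$. So $p$, $r$ and $g$ are holomorphic in $z$ and change by at most $1$.

Cauchy's estimate bounds their $j$-th derivatives along $v$ by $j!$. The operator norm of a symmetric multilinear map on a Euclidean space equals its supremum over equal unit arguments [25]. This gives (2). ∎

## B Step 1: Proof of Lemma 4.5

We have $\|F\|\le1$, so $\theta_t$ and $\bar\theta_t$ both lie in $\Theta_t$ by induction. On this convex set, $F$ is $2\kappa$-Lipschitz and $r$ is $1$-Lipschitz.

Given the past and $x_t$, the vector $g(\theta_t,\omega_t)$ has mean $F(\theta_t,x_t)$ and second moment at most $1$. Hence

$$\mathbb E\|\theta_{t+1}-\bar\theta_{t+1}\|^2\le q^2\,\mathbb E\|\theta_t-\bar\theta_t\|^2+\eta^2.$$

Since $q-1\le3\eta$, every $u\le T$ satisfies $q^u=1+(q-1)\sum_{i<u}q^i\le1+3\Gamma$. Therefore

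$$\mathbb E\|\theta_t-\bar\theta_t\|^2\le\eta^2\sum_{u<T}q^{2u}\le\eta\Gamma(1+3\Gamma)\le\sigma^2.$$

This proves the first claim. The second follows because $r$ is $1$-Lipschitz.

A meta-policy may draw $\phi_t$ from $x_t$ before each episode without changing its value. The second claim, applied to this version, gives $J(\pi)\le\max_{\boldsymbol\phi}\bar J(\boldsymbol\phi)+\sigma$. Applied to the maximising schedule, it gives the last inequality. ∎

## C Step 2: Proof of Lemma 4.6

Draw $\theta$, and all the randomness of one episode other than the shaper's, in advance as a seed. Given the seed, each action sequence $\mathbf a\in[A]^H$ determines an outcome $Y_{\mathbf a}=(g,\text{reward})$ of norm at most $\sqrt2$. Every $\phi\in\Phi$ produces one of these outcomes. For an independent standard Gaussian vector $\gamma$, it follows that

$$\mathbb E_\gamma\sup_x\langle\gamma,v(x)\rangle\le\mathbb E_{\text{seed}}\,\mathbb E_\gamma\max_{\mathbf a}\langle\gamma,Y_{\mathbf a}\rangle\le2\sqrt{H\ln A}.$$

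Sudakov's inequality [24, §7.4] says that the left side is at least $c\alpha\sqrt{\ln n}$ whenever the set contains $n$ points that are $\alpha$-separated. Here $c>0$ is absolute. Rearranging proves the lemma. ∎

## D Step 3: Proof of Lemma 4.7

Write $p_t(\omega\mid\theta,\lambda)$ and $r_t(\theta,\lambda)$ for $p$ and $r$ at the inner policy $(1-\lambda)\,\mathrm{unif}+\lambda\phi_t$. Both are affine in $\lambda$. Put $g_\omega=g(\theta,\omega)$ and

$$(\mathcal P_tf)(\theta,\lambda)=\sum_\omega p_t(\omega\mid\theta,\lambda)\,f(\beta\theta+\eta g_\omega,\lambda).$$

The expected reward in episode $t$ is $(\mathcal P_0\cdots\mathcal P_{t-1}r_t)(\theta_0,\lambda)$.

Call $D_\theta^i\partial_\lambda^jf/(i!\,j!)$ the Taylor coefficient of $f$ of *bidegree* $(i,j)$ and *order* $i+j$. For $\rho,\xi\ge0$, define

$$[f]_t(\rho,\xi)=\sum_{i,j\ge0}\frac{\rho^i\xi^j}{i!\,j!\,m_{i+j}}\ \sup_{\Theta_t\times[0,1]}\|D_\theta^i\partial_\lambda^jf\|\ \in[0,\infty].$$

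We claim that

$$[\mathcal P_tf]_t(\rho,\xi)\le[f]_{t+1}(q\rho+3\eta\xi,\ \xi)\qquad\text{whenever }\rho\le1/8.\tag{3}$$

**Splitting the operator.** Fix a base point in $\Theta_t\times[0,1]$. Let $p^\circ$ be the value of $p_t$ there, which is a probability vector, and let $\tilde p=p_t-p^\circ$. The entries of $\tilde p$ sum to zero, so we may subtract $f(\beta\theta,\lambda)$ from the terms that they multiply. This gives

$$\mathcal P_tf=\sum_\omega p^\circ(\omega)\,f(\beta\theta+\eta g_\omega,\lambda)+\eta\int_0^1\sum_\omega\tilde p(\omega)\,D_\theta f(\beta\theta+u\eta g_\omega,\lambda)[g_\omega]\,du.\tag{4}$$

Every derivative that falls on $p_t$ now carries a factor $\eta$. At the base point, all arguments of $f$ in (4) lie in $\Theta_{t+1}\times[0,1]$.

**The weights.** Expand (4) by the chain and product rules. A Taylor coefficient of order $n\ge1$ is a symmetrised sum of products of Taylor coefficients. Symmetrising does not increase norms. In each product, consider the sum of $(\text{order}-1)$ over the factors of positive order.

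- In the first part of (4), a coefficient of $f$ of bidegree $(i,j)$ is applied to coefficients of the inner map of orders $n_1,\dots,n_i\ge1$. Here $n=j+\sum_an_a$. The sum is $(i+j-1)+\sum_a(n_a-1)=n-1$.
- In the second part, the coefficient of $f$ has bidegree $(i+1,j)$. There is also a coefficient of $g_\omega$ of order $b\ge0$ and a coefficient of $\tilde p$ of order $c\ge1$. Here $n=j+\sum_an_a+b+c$. The sum is $(i+j)+\sum_a(n_a-1)+\max(b-1,0)+(c-1)\le n-1$.

The function $x\mapsto\ln m_{x+1}$ on the nonnegative integers is convex, nondecreasing and zero at $0$. It is therefore superadditive. So the product of the weights $m_{\text{order}}$ of the factors is at most $m_n$. We may thus divide each factor by its own weight and combine the resulting series as ordinary majorants.

**The majorants.** Put $y=\kappa\rho/(1-\rho)$. By (2), the weighted series have the following coefficientwise bounds, uniformly in the base point, $\omega$ and $u$.

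- The nonconstant part of $\beta\theta+u\eta g_\omega$ is bounded by $\rho'=\beta\rho+\eta y$.
- The map $g_\omega$ is bounded by $1+y$.
- The vector $\tilde p$ is bounded in $\ell_1$ by $y+2\xi(1+y)$.

Let $z=(1+y)\big(y+2\xi(1+y)\big)$. Then (4) gives

$$[\mathcal P_tf]_t(\rho,\xi)\le[f]_{t+1}(\rho',\xi)+\eta z\,\partial_\rho[f]_{t+1}(\rho',\xi)\le[f]_{t+1}(\rho'+\eta z,\xi).$$

The derivative is taken termwise, and the second inequality holds termwise by the binomial theorem.

For $\rho\le1/8$ we have $y\le\frac87\kappa\rho\le\frac17$. Hence $y+z\le\frac{120}{49}\kappa\rho+\frac{128}{49}\xi\le3\kappa\rho+3\xi$. This proves (3).

**Iterating.** Take $\xi=1/(24\Gamma)$, $\rho_0=0$ and $\rho_{t+1}=q\rho_t+3\eta\xi$. Assumption 4.2 gives $\rho_t\le3\xi\Gamma=1/8$ for $t\le T$. By (3) and (2),

$$[\mathcal P_0\cdots\mathcal P_{t-1}r_t]_0(0,\xi)\le[r_t]_t(\rho_t,\xi)\le\frac{1+2\xi}{1-\rho_t}\le2.$$

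So the $j$-th derivative in $\lambda$ of each expected episode reward is at most $2\xi^{-j}M_j$ in absolute value. Averaging over $t$ proves the lemma. ∎

## E Step 4: Proof of Lemma 4.8

Put $X_t=W_t(\phi_t)-1$. Given the past, the law of episode $t$ under $\phi_t$ has density $W_t(\phi_t)$ with respect to its law under uniform play. Under the mixture, the density is $1+\lambda X_t$. Hence

$$J_{\boldsymbol\phi}(\lambda)=\mathbb E\Big[G\prod_t(1+\lambda X_t)\Big]=\sum_j\lambda^j\,\mathbb EZ_j(\boldsymbol\phi).$$

Each uniform action agrees with $\phi_t$ with conditional probability $1/A$. So the $X_t$ are independent, with mean $0$ and variance $A^H-1$. Since $|G|\le1$,

$$\mathbb EZ_j^2\le\mathbb E\,e_j(X)^2=\binom Tj(A^H-1)^j\le(TA^H)^j.\qquad∎$$

## F Step 5: Proof of Lemma 4.9

We show by downward induction on $i$ that

$$|(f-P_i)^{(j)}(\lambda_i)|\le2e^{j-i}R^jM_j\qquad\text{for all }j<i.\tag{5}$$

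For $i=k$, the left side is at most $j!\,e^{-k}$, and $j!\le M_j$.

Assume (5) for some $i>\ell$. The polynomial $P_i$ has degree less than $i$, so $|(f-P_i)^{(i)}|\le2R^iM_i$ on all of $[0,1]$. Put $h=\lambda_{i-1}-\lambda_i$ and $\mu=M_i/M_{i-1}$, so that $eR\mu h\le1$. The ratios of consecutive terms of $M$ are nondecreasing, so $M_{j+a}\le M_j\mu^a$ whenever $j+a\le i$. Taylor's theorem gives

$$|(f-P_i)^{(j)}(\lambda_{i-1})|\le\sum_{a=0}^{i-j}2e^{j+a-i}R^{j+a}M_{j+a}\frac{h^a}{a!}\le2e^{j-i}R^jM_j\,e^{eR\mu h}\le2e^{j-(i-1)}R^jM_j.$$

The polynomials $P_{i-1}$ and $P_i$ have the same derivatives of order less than $i-1$ at $\lambda_{i-1}$. This proves (5) for $i-1$.

The third hypothesis gives $\lambda_\ell=1$. Now take $i=\ell$ and $j=0$ in (5). ∎

## G Step 6

### G.1 Case I: Proof of Theorem 4.10

The condition on $\eta$ gives $\sigma\le\alpha$ and $\eta\le\alpha$. Since $q\ge1$, we have $\eta T\le\Gamma$, so there are at most $3\Gamma/\alpha$ blocks. Since $\beta=1$, the balls $\Theta_t$ are nested.

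**Sample sizes.** Stop the algorithm if some node has more than $B=A^{CH/\alpha^2}$ children. It then processes at most $N_0=B^{3\Gamma/\alpha+1}$ nodes.

At an internal node, $\hat v(\phi)$ is a mean of independent vectors of norm at most $\sqrt2A^H$. Their expectation is the vector $v(\phi)$ of Lemma 4.6, for the law of $\theta_t$ under the node's schedule. With $n$ samples the expected error is at most $\sqrt2A^H/\sqrt n$. By McDiarmid's inequality, the error exceeds $\sqrt2A^H\big(1+\sqrt{2\ln(1/\delta')}\big)/\sqrt n$ with probability at most $\delta'$.

Take $n=O\big(A^{2H}\alpha^{-2}\ln(|\Phi|N_0/\delta)\big)$ fresh samples at every node, including the leaves. With probability at least $1-\delta$, all estimates are then accurate to $\alpha$. The total is $N_0n=A^{O(H\Gamma/\alpha^3)}(S+\ln(1/\delta))$, as claimed.

On this event, the children of a node are $\alpha$-separated under $v$, so by Lemma 4.6 the algorithm is not stopped. Also, every mixture is within $5\alpha$ of some child under $v$.

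**A good leaf.** Let $\boldsymbol\phi^*$ maximise $\bar J$ over pure schedules, and let $\bar\theta^*$ be its mean path. Let $x_i^*$ be the average of its inner policies over block $i$. Descend the tree, choosing at each node a child $x_i$ with $\|v(x_i)-v(x_i^*)\|\le5\alpha$. Let $\bar\theta$ be the mean path of the resulting leaf.

Suppose block $i$ starts at time $t$. The map $(F,r)$ is $3$-Lipschitz in $\theta$, so Lemma 4.5 gives

$$\|(F,r)(\bar\theta_t,x_i)-(F,r)(\bar\theta_t,x_i^*)\|\le5\alpha+6\sigma\le11\alpha.$$

Let $n_i$ be the length of the block, and put $h_i=\eta n_i\le\alpha$ and $d_i=\|\bar\theta_t-\bar\theta_t^*\|$. Each mean path moves by at most $\alpha$ within the block, which changes $F$ by at most $2\alpha$. By linearity of $F$ in the inner policy,

$$d_{i+1}\le(1+2\kappa h_i)\,d_i+15\alpha h_i.$$

Since $1+2\kappa h_i\le q^{n_i}$ and $q\ge1$, induction gives $d_i\le15\alpha\,\eta\sum_{u<t}q^u\le15\alpha\Gamma$.

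The average rewards of the two mean paths over block $i$ differ by at most $11\alpha+d_i+2\alpha\le28\alpha\Gamma$. By Lemma 4.5, the leaf has value at least $J^*-28\alpha\Gamma-2\sigma$. Choosing the empirically best leaf loses at most $2\alpha$ more. The total loss is at most $32\alpha\Gamma=\varepsilon$. ∎

### G.2 Case II: Proof of Theorem 4.11

Use groups of $\lceil4e^{2k}(TA^H)^{k-1}\rceil$ meta-episodes. By Lemma 4.8 and Chebyshev's inequality, for $j<k$ each group mean of $Z_j(\boldsymbol\phi)$ is accurate to $e^{-k}$ with probability at least $3/4$.

Take the median over $\lceil8\ln(k|\Phi|^T/\delta)\rceil$ groups. By Hoeffding's inequality and a union bound, all $k|\Phi|^T$ estimates are accurate to $e^{-k}$ with probability at least $1-\delta$. Since $\ln|\Phi|^T\le STA^H$ and $e^2<8$, the number of meta-episodes is as stated.

By the definition of $k$, we have $\sum_{i=\ell+1}^kM_{i-1}/M_i>66\Gamma>eR$. Lemmas 4.7 and 4.9 then show that each continuation is within $2e^{-\ell}\le2e\varepsilon/22<\varepsilon/4$ of $J(\boldsymbol\phi)$. So the output is within $\varepsilon/2$ of the best pure schedule. By Lemma 4.5, that schedule is within $2\sigma=4\Gamma\sqrt\eta$ of $J^*$. ∎

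## H The Lower Bound

### H.1 Proof of Lemma 5.1

Let $\ell=\lfloor\ln(1/(16\varepsilon))\rfloor$, so that $16\varepsilon\le e^{-\ell}$. For $1\le j\le n$, put $a_j=2/\ell$ if $j\le\ell$ and $a_j=2M_{j-1}/M_j$ otherwise. Then $\sum_ja_j\le2+\Gamma/24\le\Gamma/12$.

**A smooth step.** Let $U$ be the distribution function of a sum of independent uniform variables on $[0,a_1],\dots,[0,a_n]$. It is $0$ on $(-\infty,0]$ and $1$ on $[\Gamma/12,\infty)$. It is the convolution of the unit step with $n$ uniform densities, and the derivative of the $i$-th density is a measure of total variation $2/a_i$. So for $j\le n$ its weak derivatives satisfy $\|U^{(j)}\|_\infty\le\prod_{i\le j}2/a_i$.

This product is $\ell^j$ for $j\le\ell$ and $\ell^\ell M_j/M_\ell$ for $j>\ell$, with $0^0=1$. Since $e^{-\ell}\ell^j\le j!\le M_j$, in both cases $16\varepsilon\|U^{(j)}\|_\infty\le M_j$.

Put $u(x)=16\varepsilon\,U\big(\tfrac\Gamma3(x-\tfrac14)\big)$. It is $0$ for $x\le1/4$ and $16\varepsilon$ for $x\ge1/2$.

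**Controlling all derivatives.** Let $P(x)=\mathbb E\,u(\mathrm{Bin}(n,x)/n)$ be the Bernstein polynomial of $u$. For $j\le n$ and $x\in[0,1]$, the derivative $P^{(j)}(x)$ is $n(n-1)\cdots(n-j+1)$ times an average of $j$-th differences of $u$ with step $1/n$. Hence

$$|P^{(j)}(x)|\le\|u^{(j)}\|_\infty\le(\Gamma/3)^jM_j.$$

For $j>n$ the derivative is zero. Define $\psi(\theta)=P(\theta^2/\Gamma^2)$.

**Property 1.** For $|\theta|\le\Gamma$, replacing $\theta$ by $\theta+\Gamma y$ changes the argument of $P$ by a polynomial in $y$ majorised by $2y+y^2$. The Taylor coefficients of $P$ of order at most $j$ are bounded by $(\Gamma/3)^jm_j$. Therefore

$$\Gamma^j\,\frac{|\psi^{(j)}(\theta)|}{j!}\le(\Gamma/3)^jm_j\,c_j,$$

where $c_j$ is the coefficient of $y^j$ in $\sum_i(2y+y^2)^i$. We have $c_0=1$, $c_1=2$ and $c_j=2c_{j-1}+c_{j-2}$, so $c_j\le3^j$. This gives $|\psi^{(j)}|\le M_j$.

**Properties 2 and 3.** These follow from $\Pr(\mathrm{Bin}(n,x)>n/4)\le2^nx^{n/4}$, and from $\Pr(\mathrm{Bin}(n,x)\ge n/2)\ge1/2$ for $x\ge1/2$. ∎

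### H.2 Proof of Theorem 5.2

Always playing $a=w(s)$ gives $\theta_t=\Gamma t/T$. For $T\ge24$, at least a quarter of the episodes have $t\ge T/\sqrt2$. So $J^*\ge2\varepsilon$, and a successful output must have value at least $\varepsilon$.

Draw $w$ uniformly. In the *null run*, simulate the meta-learner, and then one test meta-episode of its output, always reporting $b=0$. The states and actions of this run are independent of $w$. Compute $\theta_t$ from them and from $w$.

**The parameter stays small.** Fix a meta-episode of the null run, and let $n_s$ be its total number of visits to $s$. Then $\theta_t/\Gamma=\frac1T\sum_sw(s)c_s$, where the $c_s$ are independent of $w$ and $|c_s|\le n_s$. For real $x$,

$$\mathbb Ee^{x\theta_t/\Gamma}=\mathbb E\prod_s\cosh\frac{xc_s}T\le\mathbb E\prod_s\cosh\frac{xn_s}T=\mathbb E\exp\Big(\frac xT\sum_{u<T}w(s_u)\Big)\le e^{\frac{x^2}{2T}+\frac{x^2}{2S}}\le e^{x^2/T}.$$

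Here we applied Hoeffding's lemma first to the states given $w$, and then to the mean of $w$.

For $a,x>0$ we have $|y|^a\le(a/(ex))^a(e^{xy}+e^{-xy})$. Taking $x=\sqrt{aT/2}$ gives $\mathbb E|\theta_t/\Gamma|^a\le2(2a/(eT))^{a/2}$. With $a=n/2$, Property 2 gives

$$\mathbb E\psi(\theta_t)\le\zeta:=32\varepsilon\,(6n/T)^{n/4}.$$

**Coupling.** Give the real run the same states and internal randomness as the null run. Generate each real $b$ by comparing $\psi(\theta_t)$ with an independent uniform variable. The two runs agree until the first $b=1$. By a union bound, their outputs differ with probability at most $NT\zeta$.

Let $\pi_0$ be the output of the null run. Its value against $w$ is at most the probability that a real test meta-episode of $\pi_0$ contains some $b=1$. By the same coupling, this has expectation at most $T\zeta$. Markov's inequality gives $\Pr(J(\pi_0)\ge\varepsilon)\le T\zeta/\varepsilon$.

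The success probability, averaged over $w$, therefore satisfies

$$\frac12\le NT\zeta+\frac{T\zeta}\varepsilon\le32\,T(N+1)\Big(\frac{6n}T\Big)^{n/4}.$$

Rearranging proves the theorem. ∎

### H.3 Proof of Theorem 6.1

If $M$ is quasi-analytic, the exponent $k$ of Algorithm 2 is finite and depends only on $M$, $\varepsilon$ and $\Gamma$. Theorem 4.11 gives statement 2.

Otherwise, fix $\Gamma\ge48$. Choose $\varepsilon\le1/16$ so small that the tail of $\sum_jM_{j-1}/M_j$ beyond $\lfloor\ln(1/(16\varepsilon))\rfloor$ is at most $\Gamma/48$. Then $K(16\varepsilon,\Gamma/48)=\infty$.

Apply Theorem 5.2 with $S=T$ and $n=\lfloor T/17\rfloor$. Since $17/6>e$,

$$N\ge\frac{e^{\lfloor T/17\rfloor/4}}{64T}-1.$$

For large $T$, the step size $\eta=\Gamma/T$ satisfies the condition in statement 2. So statement 2 fails. ∎
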